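# Universality of Shortest Networks for Linear and Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shortest Euclidean networks under a given topology. All edges have unit weight and all Steiner points have degree three; cycles and coincident terminals are allowed. We prove that every polytope is affinely isomorphic to the set of shortest networks of such a topology in the plane, of size linear in its description by inequalities. Solving a feasible box-constrained second-order cone program to high accuracy is equivalent to the network problem in the plane, under nearly linear time reductions. With several length bounds in place of one objective, the simulation of bounded second-order cone systems is exact. It follows that every compact convex semialgebraic region of the plane can be drawn with pins, rings and strings. Finally, we reduce approximate convex hull membership in $\mathbb R^d$ to the problem for trees in $\mathbb R^{d+1}$.

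**Key words.** Second-order cone programming, shortest network, Steiner topology, multifacility location, universality.

## 1 Introduction

The Q method of Alizadeh and Xia [1] treats each block of a second-order cone program (SOCP) as two eigenvalues and a unit vector. The application on which they test it is the shortest network under a given topology, in the formulation of Xue and Ye [21]. There the unit vectors are the directions of the edges, and the eigenvalues give their lengths. Once the directions are fixed, a linear program (LP) remains. We ask which linear programs arise in this way, and whether the network problem is easier than general SOCP.

Several special cases suggest that it might be. Steiner trees in the plane with a given topology, or a degeneration of it, are found in quadratic time [12]. The star is solved to high accuracy in nearly linear time in every dimension [6]. With rectilinear distances, the problem on an arbitrary graph reduces to minimum cost flow [4], which takes almost linear time [5].

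We show that the Euclidean problem has the full difficulty of LP and SOCP. Items 1 and 2 below use unit weights and Steiner points of degree three, on graphs with cycles.

1. Every polytope is affinely isomorphic to the set of shortest networks of a topology in the plane. The construction has linear size and uses a linear number of arithmetic operations, once the polytope is scaled into a cube. Deciding whether given balanced edge directions can be realized is equivalent to LP under strongly polynomial reductions.
2. For high-accuracy solutions, the problem in the plane and feasible box-constrained SOCP have the same exponent of running time.
3. Systems of pins, rings and strings in the plane represent exactly the compact second-order cone representable sets. Their feasibility problem is polynomially equivalent to exact SOCP feasibility.
4. Approximate convex hull membership for $n$ points in $\mathbb R^d$ reduces to a full Steiner tree with $2n+2$ terminals in $\mathbb R^{d+1}$.

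The closest earlier results are Itai's reduction of LP to two-commodity flow [13] and its nearly linear version by Ding, Kyng and Zhang [8]. See also [7] for transportation polytopes and [17] for structured linear systems. The target problems in [7, 8, 13] have $0,\pm1$ constraint matrices, so they are solvable in strongly polynomial time [20]. The same conclusion for the problem in item 1 would give a strongly polynomial algorithm for all of LP, a question raised in [19].

Item 3 is a convex counterpart of Kempe's theorem on linkages [15]. Auxiliary rings matter here: multifocal ellipses, which are drawn with one ring, cannot even approximate an equilateral triangle [9].

Our basic device is a hexagon with six spokes, whose total length stays constant as it expands. This motion is classical; see [14], and [16] for its use in honeycombs. Doing arithmetic by incidences goes back to von Staudt. We also use the polyhedral approximation of Ben-Tal and Nemirovski [3] and a theorem of Scheiderer [18].

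In §2 we collect facts about edge directions. Items 1, 3, 2 and 4 are proved in §§3, 4, 5 and 6 respectively. Open questions are in §7.

### Notations

For $\mathbf x=(x_0;\bar{\mathbf x})$, the smaller eigenvalue is $\lambda_{\min}(\mathbf x)=x_0-\|\bar{\mathbf x}\|$, where the norm is Euclidean. The second-order cone is $\mathcal Q=\{\mathbf x:\lambda_{\min}(\mathbf x)\ge0\}$; in dimension one it is a half-line. A set is *SOC representable* if it is an affine image of a set $\{\mathbf y:A_i\mathbf y+\mathbf b_i\in\mathcal Q,\ i=1,\dots,m\}$.

We identify the plane with $\mathbb C$ and put $\omega=e^{i\pi/3}$, so that $\omega^2=\omega-1$. A point has real coordinates $\alpha,\beta$ defined by $P=\alpha(P)+\beta(P)\omega$. Thus $\mathbb Q(\omega)$ consists of the points with rational coordinates. All constants in $O(\cdot)$ are absolute.

## 2 Basic Properties

This section separates the directions of a network from its lengths.

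A *topology* is a finite graph whose vertices are divided into *terminals*, with given positions in $\mathbb R^d$, and *Steiner points*. Different terminals may have the same position. The topology is *full* if terminals have degree one and Steiner points have degree three. It need not be a tree or a planar graph.

A *placement* $p$ assigns positions to the Steiner points. Orient the edges, and let $\Delta_e$ be the position of the head of $e$ minus that of its tail. The problem is to minimize
$$\ell(p)=\sum_e\|\Delta_e\|.$$
We denote the minimum by $\ell^*$. Edges may cross, overlap or have length zero.

A *calibration* is a family of vectors $q_e$ with $\|q_e\|\le1$ such that, at each Steiner point, the entering and the leaving vectors have equal sums. Its *value*
$$L=\sum_e\langle q_e,\Delta_e\rangle$$
does not depend on the placement. A placement is *tight* if $\ell(p)=L$.

**Proposition 2.1** *Let $q$ be a calibration, and put $\eta_e=\|\Delta_e\|-\langle q_e,\Delta_e\rangle$. Then $\eta_e\ge0$ and $\ell(p)=L+\sum_e\eta_e$. A placement is tight if and only if*
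$$\Delta_e\in\mathbb R_+q_e\ \text{ when }\|q_e\|=1,\qquad \Delta_e=0\ \text{ when }\|q_e\|<1. \tag{1}$$
*Moreover, when $\|q_e\|=1$,*
$$\bigl\|\Delta_e-\|\Delta_e\|q_e\bigr\|^2=2\|\Delta_e\|\eta_e. \tag{2}$$

**Proof:** The first assertions are the Cauchy–Schwarz inequality and its equality case. Expanding the square gives (2). ■

In the language of [1], a unit vector $q_e$ determines the common frame of the complementary blocks $(\|\Delta_e\|;\Delta_e)$ and $(1;-q_e)$. System (1) is what is left for the eigenvalues. The following consequence is well known.

**Proposition 2.2** *For a connected topology with at least one terminal, the shortest placements form a polytope.*

**Proof:** The function $\ell$ is coercive, so its set of minimizers is nonempty and compact. At a minimizer, the condition $0\in\partial\ell$ supplies subgradients $q_e$ of the norm at $\Delta_e$ that form a calibration. Its value is $\ell^*$. Hence the minimizers are the solutions of (1). ■

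For a full tree the shortest placement is unique [11]. We will see that with cycles there is no restriction on the polytope.

## 3 The Construction in the Plane

We describe two small networks in §3.1, combine them in §3.2, and encode a linear system in §3.3.

### 3.1 Segments and Wheels

A *piece* is one of the following calibrated topologies. Its Steiner points of degree two are called *marks*.

**Segment.** Given points $a,b$ with $|b-a|\le8$, take the path from the terminal $a$ through one mark to the terminal $b$. Both edges receive $q=(b-a)/|b-a|$, or $q=0$ if $a=b$. The value is $|b-a|$.

**Wheel.** Let $u\in\{1,\omega,\omega^2\}$ and $c=-3(\omega+\omega^2)=-3\sqrt3\,i$. Take a cycle of Steiner points $v_0,\dots,v_5$, indexed modulo 6, and join $v_j$ to the terminal
$$t_j=(c+8\omega^j)u .$$
The edge from $v_j$ to $t_j$ receives $\omega^ju$, and the edge from $v_j$ to $v_{j+1}$ receives $\omega^{j+2}u$. Subdivide $v_1v_2$ by a *front mark* and $v_4v_5$ by a *back mark*, keeping the same vector on both halves.

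This is a calibration, because $\omega^{j+1}=\omega^j+\omega^{j+2}$. Its value is $\sum_j\langle\omega^ju,t_j\rangle=48$.

**Lemma 3.1**

(a) *A placement of a segment is tight if and only if its mark lies in $[a,b]$.*

(b) *A placement of a wheel is tight if and only if $v_j=(c+\rho\omega^j)u$ for some $\rho\in[0,8]$ and all $j$, the front mark $P$ lies in $[v_1,v_2]$, and the back mark $Z$ lies in $[v_4,v_5]$.*

(c) *Suppose the length of a piece exceeds its value by at most $\eta\in[0,1]$. For a segment, the mark is within $O(\sqrt\eta)$ of $[a,b]$. For a wheel,*
$$\operatorname{Im}\bigl(\bar u(P+Z)-2c\bigr)=O(\sqrt\eta). \tag{3}$$

**Proof:** Part (a) is the equality case of the triangle inequality.

For the other parts, rotate the wheel so that $u=1$. We use the identity
$$\operatorname{dist}\bigl(\rho'\omega^{j+1}-\rho\,\omega^j,\ \mathbb R\omega^{j+2}\bigr)=\tfrac{\sqrt3}{2}|\rho'-\rho|\qquad(\rho,\rho'\in\mathbb R). \tag{4}$$
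In a tight wheel, (1) for the spokes gives $v_j=c+\rho_j\omega^j$ with $\rho_j\le8$. By (1) for the sides and by (4), all $\rho_j$ have a common value $\rho$. The sides are then $\rho\omega^{j+2}$, so $\rho\ge0$, and each mark lies on its side. Conversely, every such placement satisfies (1). This proves (b).

In (c), all edges have length at most 49. By (2), each edge with $|q_e|=1$ satisfies $\Delta_e=|\Delta_e|q_e+O(\sqrt\eta)$. The mark of a segment with $a\ne b$ is therefore $a+\tau q+O(\sqrt\eta)$ with $0\le\tau\le|b-a|+\eta$. If $a=b$, the mark is within $\eta$ of $a$.

For a wheel we get $v_j=c+\rho_j\omega^j+O(\sqrt\eta)$ with real $\rho_j$, and (4) gives $\rho_{j+1}-\rho_j=O(\sqrt\eta)$. The vectors $q_e$ on the two marked sides are real. Hence
$$\operatorname{Im}(P-c)=\tfrac{\sqrt3}{2}\rho_1+O(\sqrt\eta),\qquad \operatorname{Im}(Z-c)=-\tfrac{\sqrt3}{2}\rho_4+O(\sqrt\eta).$$
Adding these proves (3). ■

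### 3.2 Joining the Pieces

Take a list of pieces, and label each mark with the name of an unknown point, using every name at least twice. For each name, connect the marks bearing it by a *joining tree*. The leaves of this tree are those marks, and its other vertices are new Steiner points of degree three. Put $q=0$ on its edges.

The result is a full topology whose size is linear in the number of pieces. The value $L$ of its calibration is the sum of the values of the pieces. A placement is tight exactly when each piece is tight and each joining tree collapses to a point.

If $\ell(p)\le L+\eta$, then every piece exceeds its value by at most $\eta$, and marks with the same name are within $\eta$ of each other. We read the position of an unknown point from any one of its marks.

To *align $P$ and $P'$ in direction $u$*, introduce a new name $Z$ and three pieces:

- a wheel of direction $u$ with front mark $P$ and back mark $Z$;
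- a wheel of direction $u$ with front mark $P'$ and back mark $Z$;
- the segment from $cu$ to $(c+8\omega^4)u$, with mark $Z$.

**Lemma 3.2** *If $\ell(p)\le L+\eta$ with $\eta\in[0,1]$, then every aligned pair satisfies*
$$\operatorname{dist}(P-P',\mathbb Ru)=O(\sqrt\eta).$$
*Conversely, let $|P|,|P'|\le\sqrt3$ and $P-P'\in\mathbb Ru$. Then the three pieces have exactly one tight placement with these front marks and a common point $Z$. It depends affinely on $(P,P')$.*

**Proof:** For the first claim, subtract the relations (3) of the two wheels.

For the second, rotate so that $u=1$. The front side of a tight wheel of radius $\rho$ is
$$\bigl\{z:\ \operatorname{Im}z=\tfrac{\sqrt3}{2}(\rho-6),\ |\operatorname{Re}z|\le\rho/2\bigr\}.$$
Thus both wheels must have radius $\rho=6+\frac2{\sqrt3}\operatorname{Im}P$, which lies in $[4,8]$. Since $\rho/2\ge2>\sqrt3$, this side contains $P$ and $P'$. The back side meets the segment only at $c+\rho\omega^4$, which determines $Z$. ■

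An *averaging program* has finitely many real unknowns. Each unknown $z$ is confined to a nonempty closed interval $I_z\subseteq[-1,1]$ and occurs in at least one *gate*. A gate is an equation of one of the forms
$$z'=\kappa z\quad(|\kappa|\le1),\qquad\qquad z''=\tfrac12(z+z').$$

We associate a network with the program. For each unknown $z$, take a point $D_z$ and the segment $I_z(1+\omega)$ with mark $D_z$. For each gate, take a *gate point* $P$. Align it with $D_z$ in direction $\omega$, and with $D_{z'}$ in direction $1$. Then:

- for the gate $z'=\kappa z$, add the segment $[-1-\kappa\omega,\ 1+\kappa\omega]$ with mark $P$;
- for the gate $z''=\frac12(z+z')$, align $P$ with $D_{z''}$ in direction $\omega^2$.

**Lemma 3.3** *The rule $z=\alpha(D_z)$ is a bijection from the tight placements onto the solutions of the program, with affine inverse. In a tight placement, each gate point equals $z+z'\omega$. If $\ell(p)\le L+\eta$ with $\eta\in[0,1]$, then the values $\alpha(D_z)$ satisfy all intervals and gates up to $O(\sqrt\eta)$.*

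**Proof:** Alignment in the directions $\omega$, $1$ and $\omega^2$ means equality of $\alpha$, $\beta$ and $\alpha+\beta$ respectively.

In a tight placement, $D_z=z(1+\omega)$ with $z\in I_z$. The first two alignments of a gate then give $P=z+z'\omega$. The remaining condition says $z'=\kappa z$ in the first case and $z+z'=2z''$ in the second. Each deduction uses a bounded number of linear relations with bounded coefficients. The approximate statement therefore follows in the same way from Lemmas 3.1(c) and 3.2.

Conversely, a solution determines all the points $D_z$ and $P$ by these formulas. Their coordinates lie in $[-1,1]$, so their moduli are at most $\sqrt3$. Lemmas 3.1(a) and 3.2 give a unique tight placement extending them, and it is affine in the solution. ■

### 3.3 Linear Systems

Consider
$$F=\{\mathbf x\in[-1,1]^n:\ A\mathbf x\le\mathbf b\}, \tag{5}$$
where $A$ has no zero row and the entries of $A$ and $\mathbf b$ are real numbers in $[-1,1]$. Every polytope takes this form after scaling. Let $s$ be $n$ plus the number of nonzero entries of $A$.

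**Theorem 3.1** *From (5) one can construct a connected full topology in the plane, a calibration of value $L$ with all $|q_e|\in\{0,1\}$, and Steiner points $X_1,\dots,X_n$, with the following properties. Write $\mathbf x(p)=(\alpha(X_1);\dots;\alpha(X_n))$.*

(a) *There are $O(s)$ vertices, and all terminals have modulus less than 14. The graph, the $(\alpha,\beta)$ coordinates of the terminals, and positive multiples of the $q_e$ are computed with $O(s)$ arithmetic operations and comparisons.*

(b) *$\ell^*=L$ if and only if $F\ne\emptyset$. In that case $p\mapsto\mathbf x(p)$ is an affine isomorphism from the set of shortest placements onto $F$.*

(c) *If $\ell(p)\le L+\eta$ with $\eta\in[0,1]$, then $\mathbf x(p)$ violates each constraint of (5) by at most $O(s^2\sqrt\eta)$.*

**Proof:** Append the redundant row $\frac1n\sum_jx_j\le1$. It makes the network connected and ensures that every variable occurs in a gate.

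For each nonzero entry introduce the gate $y_{ij}=a_{ij}x_j$. If row $i$ has $k_i$ nonzero entries, let $K_i$ be the least power of two with $K_i\ge k_i$. Add $K_i-k_i$ unknowns with interval $\{0\}$, and average the $K_i$ numbers along a complete binary tree of gates. The output is $(A\mathbf x)_i/K_i$. Give it the interval $[-1,b_i/K_i]$, and give all remaining unknowns the interval $[-1,1]$.

Since $K_i<2k_i$, the program has size $O(s)$. All its unknowns are linear functions of $\mathbf x$, and its solutions correspond exactly to $F$. The terminals have modulus at most $3\sqrt3+8<14$. Thus (a) follows from the construction, and (b) from Lemma 3.3 and Proposition 2.1.

In (c), the output of row $i$ differs from $(A\mathbf x)_i/K_i$ by $O((1+\log K_i)\sqrt\eta)$. Multiplying by $K_i<2s$ proves the claim. ■

**Corollary 3.1** *Consider the following problem. The input is a connected full topology with terminals in $\mathbb Q(\omega)$ and a calibration with $|q_e|\in\{0,1\}$, each $q_e$ being specified by a positive multiple in $\mathbb Q(\omega)$. The question is whether $\ell^*=L$. This problem has a strongly polynomial algorithm if and only if LP feasibility has one.*

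**Proof:** By (1), the problem is a rational linear system.

Conversely, if an integer system $A\mathbf x\le\mathbf b$ is feasible, Cramer's rule and Hadamard's inequality give a solution with
$$\|\mathbf x\|_\infty\le\prod_i\Bigl(1+|b_i|+\sum_j|a_{ij}|\Bigr).$$
This bound has polynomial bit length and takes linearly many operations to compute. Scale the variables by it, dispose of zero rows, and normalize the other rows. Then apply Theorem 3.1. ■

## 4 Exact Simulation of Second-Order Cones

By Proposition 2.2, a set of shortest placements cannot be curved. In this section we allow several length bounds, and obtain all compact SOC representable sets.

A *string system* consists of fixed points in the plane (*pins*), movable points (*rings*), and *strings*. A string is a finite sequence of pins and rings, together with an upper bound on the length of the polygonal line through them. We require every ring to be connected to a pin by a chain of strings. The *configuration set* consists of all positions of the rings that respect the bounds. It is compact and SOC representable.

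We first remove unbounded auxiliary variables from a representation, by the usual facial reduction argument.

**Lemma 4.1** *Every nonempty compact SOC representable set $C$ has a representation whose feasible set is bounded.*

**Proof:** Write $C=\pi(F)$ with $F=\{\mathbf y\in Y:g_i(\mathbf y)\in\mathcal Q\ \forall i\}$. Here $Y$ is an affine space, and $\pi,g_i$ are affine maps with linear parts $\pi',g_i'$. Give weight one to half-lines and weight two to the other cones. Choose a representation of least total weight.

If $g_i(F)$ missed the interior of its cone, it would lie in one boundary ray, or in $\{0\}$ for a half-line. Restricting $Y$ would then lower the weight. By averaging, there is therefore a strictly feasible point $\mathbf y^0$.

Let $\mathbf r$ be a recession direction of $F$. Then $g_i'(\mathbf r)\in\mathcal Q$ for all $i$, and $\pi'(\mathbf r)=0$ because $C$ is bounded. Suppose that $\mathbf w=g_i'(\mathbf r)\ne0$ for some $i$.

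If $\mathbf w$ is interior to $\mathcal Q$, delete the $i$th constraint. Every solution $\mathbf y$ of the remaining constraints has $\mathbf y+t\mathbf r\in F$ for large $t$. So the image is still $C$, contrary to minimality.

Otherwise, replace the $i$th constraint by the weaker inequality $\mathbf w^TRg_i(\mathbf y)\ge0$, where $R=\operatorname{Diag}(1,-1,\dots,-1)$. Let $\mathbf y$ solve the new system with this inequality strict. Since $\mathbf w^TR\mathbf w=0$, the vector $\mathbf z=g_i(\mathbf y)+t\mathbf w$ has $z_0>0$ and $\mathbf z^TR\mathbf z>0$ for large $t$. Hence $\pi(\mathbf y)\in C$. Such points are dense in the new feasible set, as one sees by moving toward $\mathbf y^0$. Since $C$ is closed, the image is again $C$, contrary to minimality.

Thus all recession directions lie in the common kernel of $\pi'$ and the $g_i'$. Restricting $Y$ to a complement of this kernel makes $F$ bounded and preserves its image. ■

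We use two published results.

- Every closed convex semialgebraic subset of $\mathbb R^2$ is SOC representable [18].
- If a system of integer polynomial inequalities of degree at most two, of encoding length $\sigma$, has a real solution, then it has one of norm at most $2^{2^{K}}$, where $K=O(\sigma)$ [2].

**Theorem 4.1**

(a) *A nonempty set is an affine image of the configuration set of a string system if and only if it is compact and SOC representable.*

(b) *A nonempty subset of the plane is the set of possible positions of one ring in some string system if and only if it is compact, convex and semialgebraic.*

(c) *Exact feasibility of SOCP with rational data is equivalent, under polynomial time many-one reductions, to feasibility of string systems with pins in $\mathbb Q(\omega)$ and rational squared length bounds.*

**Proof:** The conditions in (a) and (b) are clearly necessary.

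For sufficiency in (a), take a bounded representation from Lemma 4.1. The constraint $\|\bar{\mathbf y}\|\le y_0$ is equivalent to the existence of $v_j\ge0$ with $\sum_jv_j\le y_0$ and $y_j^2\le y_0v_j$. Next, the conditions $w^2\le uv$, $u,v\ge0$ are equivalent to
$$\Bigl|\tfrac{v-3u}{2}-w+2w\omega\Bigr|\le\tfrac{3u+v}{2},$$
because the square of the right side minus the square of the left side is $3(uv-w^2)$.

Introduce new variables for the affine expressions that occur. All variables remain bounded. After dividing them by a common bound and normalizing the rows, the representation consists of a system (5) and constraints
$$|x_i+x_j\omega|\le x_k \tag{6}$$
for a list of triples $(i,j,k)$.

Form the averaging program for (5), as in the proof of Theorem 3.1. For each triple, add averaging gates with inputs $(x_i,x_j)$ and $(x_k,0)$, whose outputs have interval $[-1,1]$. They do not restrict $\mathbf x$. In tight placements their gate points are $P=x_i+x_j\omega$ and $P'=x_k$.

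Regard the terminals as pins and the Steiner points as rings. For each piece and each joining tree, take a closed string that traverses each of its edges twice. Bound its length by twice its value: 96 for a wheel, $2|b-a|$ for a segment, and 0 for a joining tree. By Proposition 2.1, these bounds hold exactly for the tight placements.

For each triple, add the string $(P,0,1,P')$ with bound 2, where $0$ and $1$ are pins. Its length is $|P|+1+(1-x_k)$, so it imposes exactly (6). Lemma 3.3 now proves (a).

For (b), use [18] and the same construction. Arrange that $x_1,x_2$ are the coordinates $\alpha,\beta$ of a point of the given set, divided by the common bound. One more averaging gate provides a ring at $x_1+x_2\omega$. Dilating the whole system undoes the scaling.

For (c), let $A_i\mathbf y+\mathbf b_i\in\mathcal Q$ be a rational system, and take $K$ from [2]. Consider
$$A_i\mathbf y+\tau_K\mathbf b_i\in\mathcal Q,\qquad\|\mathbf y\|_\infty\le1,\qquad\tau_0=\tfrac12,\qquad\tau_j^2\le\tau_{j+1}\le1\quad(0\le j<K).$$
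Every solution has $\tau_K>0$, so $\mathbf y/\tau_K$ solves the original system. Conversely, a solution of norm at most $2^{2^K}$ gives a solution of the new system with $\tau_j=2^{-2^j}$. The new system has polynomial size and explicit bounds on its variables. The construction above turns it in polynomial time into a string system with data of the required kind.

In the other direction, $|\alpha+\beta\omega|$ is the norm of $(\alpha+\beta/2;\beta/2;\beta/2;\beta/2)$. A length bound $\sqrt r$ is expressed through a new variable $t$ with $t^2\le r$. Hence a string system is an SOCP with rational data. ■

**Remark 4.1** Part (b) has no analogue for sets of arbitrary dimension. The $3\times3$ semidefinite cone is not SOC representable [10], and hence neither is its section by the hyperplane of trace one.

## 5 Reduction to a Single Length

We return to minimizing one total length. Consider the system
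$$\mathbf x\in[-1,1]^n,\qquad A_i\mathbf x+\mathbf b_i\in\mathcal Q\subseteq\mathbb R^{n_i}\quad(i=1,\dots,m), \tag{7}$$
with all data in $[-1,1]$. Its size $s\ge2$ is $n+\sum_in_i$ plus the number of nonzero entries in the $A_i$. An *$\epsilon$-solution* is a point of the box with $\lambda_{\min}(A_i\mathbf x+\mathbf b_i)\ge-\epsilon$ for all $i$. We assume neither strict feasibility nor nondegeneracy.

**Theorem 5.1** *Let (7) have $B$-bit rational data, and let $0<\epsilon\le\frac12$. In time $s\,(B+\log(s/\epsilon))^{O(1)}$ one can construct a connected full topology in the plane and a number $\eta=(\epsilon/s)^{O(1)}$ with the following properties.*

(a) *There are $O(s\log(s/\epsilon))$ vertices. The Cartesian coordinates of the terminals lie in $[-15,15]$ and have $O(\log(s/\epsilon))$ bits.*

(b) *If (7) is feasible, an $\epsilon$-solution can be read off from any placement of length at most $\ell^*+\eta/2$.*

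**Proof:** For each block introduce $\mathbf y=(A_i\mathbf x+\mathbf b_i)/s$, whose entries lie in $[-1,1]$. Express $\mathbf y\in\mathcal Q$ by
$$r_0=0,\qquad\|(r_{k-1};y_k)\|\le r_k\quad(1\le k<n_i),\qquad r_{n_i-1}\le y_0 .$$
Put $\theta_j=\pi/2^{j+1}$ and fix $J\ge1$. Following [3], replace each constraint $\|(a;b)\|\le r$ by the linear system
$$\begin{gathered}
\xi_0\ge|a|,\qquad\zeta_0\ge|b|,\qquad0\le\xi_J\le r,\qquad\zeta_J\le\theta_J,\\
\xi_j=\xi_{j-1}\cos\theta_j+\zeta_{j-1}\sin\theta_j,\qquad
\zeta_j\ge|\zeta_{j-1}\cos\theta_j-\xi_{j-1}\sin\theta_j|\quad(1\le j\le J).
\end{gathered}\tag{8}$$

If $\|(a;b)\|\le r\le1$, take equality in all inequalities involving absolute values. Then $(\xi_j;\zeta_j)$ has constant norm and argument in $[0,\theta_j]$. So (8) holds with all its auxiliary variables in $[0,1]$.

Conversely, suppose each relation in (8) holds up to $\delta$. The norm of $(\xi_j;\zeta_j)$ drops by at most $2\delta$ at each step. Hence
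$$\|(a;b)\|\le r+\theta_J+O(J\delta). \tag{9}$$

We have obtained a system of the form (5), of size $O(sJ)$, which is feasible whenever (7) is. Apply Theorem 3.1 to it. A placement of length at most $L+\eta$ satisfies the linear system up to $\delta=O(s^2J^2\sqrt\eta)$. Applying (9) successively within a block gives
$$\lambda_{\min}(\mathbf y)\ge-O\bigl(s(2^{-J}+J\delta)\bigr).$$
Round $\mathbf x$ to accuracy $\delta$, clip it to the box, and undo the scaling. Then
$$\lambda_{\min}(A_i\mathbf x+\mathbf b_i)\ge-O\bigl(s^2(2^{-J}+J\delta)\bigr).$$
Suitable $J=O(\log(s/\epsilon))$ and $\eta=(\epsilon/s)^{O(1)}$ make the right side at least $-\epsilon$.

Finally, let $N$ be the number of vertices, and round each terminal to a dyadic point within distance $\eta/(4N)$. Since terminals have degree one, the length of every placement changes by at most $\eta/4$. If (7) is feasible, the unrounded minimum is $L$. A placement within $\eta/2$ of the rounded minimum therefore has unrounded length at most $L+\eta$. The sines, cosines and $\sqrt3$ are needed only to $O(\log(s/\epsilon))$ bits, which gives the time bound. ■

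**Corollary 5.1** *For each $\gamma\ge1$ the following are equivalent.*

(i) *For connected full topologies with $N$ vertices and $B$-bit terminals in $[-15,15]^2$, a placement of length at most $\ell^*+2^{-B}$ can be found in time $N^\gamma(B+\log N)^{O(1)}$.*

(ii) *For feasible systems (7) and objectives $\mathbf c\in[-1,1]^n$ with $B$-bit data, a $2^{-B}$-solution whose objective value is at most the minimum plus $2^{-B}$ can be found in time $s^\gamma(B+\log s)^{O(1)}$.*

**Proof:** Assume (i). For $t\in[-n,n]$, append the constraint $(t-\mathbf c^T\mathbf x)/n\ge0$ to (7). Apply Theorem 5.1 with $\epsilon=2^{-B-1}/n$, and solve the network problem by (i). Accept $t$ if the resulting point is an $\epsilon$-solution of the enlarged system.

Every $t$ at or above the minimum is accepted. After $O(B+\log n)$ bisection steps we have an accepted value that exceeds the minimum by at most $2^{-B-1}$. Its point satisfies (ii).

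Assume (ii). Projection onto the convex hull of the terminals does not increase length, so the Steiner points may be confined to $[-15,15]^2$. Introduce one length variable for each edge and scale by $1/64$. This gives a feasible program of the form (7) and size $O(N)$. Solving it to accuracy $2^{-B-O(\log N)}$ proves (i). ■

## 6 Steiner Trees in Higher Dimension

The cycles in the preceding networks can be traded for dimension. In this section the topology is a full Steiner tree, as in [1, 21].

Let $\mathbf a_1,\dots,\mathbf a_n,\mathbf b$ lie in the unit ball of $\mathbb R^d$. We wish to write $\mathbf b$ as a convex combination of the $\mathbf a_j$. Any system $A\mathbf x=\mathbf b$, $\mathbf x\ge0$ with a given bound on $\sum_jx_j$ takes this form after adding a slack variable and scaling.

Put $\hat{\mathbf a}_j=(1;\mathbf a_j)$ and $\hat{\mathbf b}=(1;\mathbf b)$. Take the path
$$\mathbf 0,\ \mathbf u_1,\ \mathbf v_1,\ \mathbf u_2,\ \mathbf v_2,\ \dots,\ \mathbf u_n,\ \mathbf v_n,\ \hat{\mathbf b},$$
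whose two ends are terminals. Attach $\mathbf u_j$ to the terminal $-M\hat{\mathbf a}_j$ and $\mathbf v_j$ to the terminal $M\hat{\mathbf a}_j$. This is a full tree with $2n+2$ terminals in $\mathbb R^{d+1}$.

**Theorem 6.1** *Let $0<\epsilon\le\frac12$, $\eta=(\epsilon/6)^2$ and $M=4n/\eta$. Suppose that $\mathbf b$ lies in the convex hull of the $\mathbf a_j$. Given a placement of length at most $\ell^*+\eta/2$, put $w_j=\|\mathbf v_j-\mathbf u_j\|/\|\hat{\mathbf a}_j\|$ and $W=\sum_jw_j$. Then $W>0$ and*
$$\Bigl\|\mathbf b-\sum_j\frac{w_j}{W}\,\mathbf a_j\Bigr\|\le\epsilon .$$

**Proof:** Put $\mathbf q_j=\hat{\mathbf a}_j/\|\hat{\mathbf a}_j\|$ on the three edges leading from $-M\hat{\mathbf a}_j$ to $M\hat{\mathbf a}_j$, and zero on all other edges. This is a calibration of value $L=2M\sum_j\|\hat{\mathbf a}_j\|$.

Write $\hat{\mathbf b}=\sum_jx_j\hat{\mathbf a}_j$ with $x_j\ge0$, so that $\sum_jx_j=1$. Consider the placement
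$$\mathbf u_j=\sum_{i<j}x_i\hat{\mathbf a}_i,\qquad\mathbf v_j=\sum_{i\le j}x_i\hat{\mathbf a}_i .$$
All edges of the path have $\eta_e=0$, and all Steiner points have norm at most $\sqrt2$. For a unit vector $\mathbf q$ and $T>0$,
$$\|T\mathbf q+\mathbf z\|\le T+\langle\mathbf q,\mathbf z\rangle+\frac{\|\mathbf z\|^2}{2T}.$$
Each of the $2n$ other edges therefore has $\eta_e\le1/M$. Thus $\ell^*\le L+\eta/2$, and the given placement has length at most $L+\eta$.

For the given placement, let $S=\sum_j\|\mathbf v_j-\mathbf u_j\|$. The edge vectors of the path sum to $\hat{\mathbf b}$, and those with $q_e=0$ have total length at most $\eta$. By (2) and the Cauchy–Schwarz inequality,
$$\Bigl\|\hat{\mathbf b}-\sum_jw_j\hat{\mathbf a}_j\Bigr\|\le\eta+\sqrt{2S\eta}. \tag{10}$$
The first coordinate gives $S/\sqrt2\le W\le1+\eta+\sqrt{2S\eta}$. Since $\eta<1/100$, this forces $S<2$. Hence the right side of (10) is at most $3\sqrt\eta=\epsilon/2$.

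In particular $|W-1|\le\epsilon/2$, so $W>0$. Dividing the weights by $W$ changes $\sum_jw_j\mathbf a_j$ by at most $|W-1|$, which proves the theorem. ■

**Remark 6.1** For stars with $N$ terminals in $\mathbb R^d$, high accuracy takes time nearly linear in $Nd$ [6]. By Theorem 6.1, the same bound for full Steiner trees would solve dense convex hull problems in time nearly linear in the number of matrix entries.

## 7 Conclusion and Future Research

With the edge directions fixed, a shortest network in the plane can contain an arbitrary bounded linear system. As a result, computing shortest networks to high accuracy is as hard as box-constrained SOCP, and string systems express SOCP exactly.

Two questions are not settled here. First, the reduction in §5 is approximate. We do not know whether exact SOCP feasibility reduces to comparing a single shortest length with a given number. Second, our networks overlap heavily and have many edges of length zero. It would be interesting to know which polytopes occur when some shortest network is embedded in the plane without crossings or degenerate edges.
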